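# THE EXACT CONSISTENCY THRESHOLD OF EXTENDED BIC FOR SPARSE GLM WITH RARE EVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extended Bayes information criterion (EBIC) is known to be selection consistent in generalized linear models when $\gamma>1-\log n/(2\log P)$, provided the candidate models are small and well conditioned. We determine the threshold when the irrelevant features are arbitrary and models of every size compete. It is $1-(1-\alpha)\log n/(2\log P)$, where $\alpha\in[0,1]$ measures the rarity of the rarest events that occur in the sample. Sufficiency is proved for canonical links, including normal, binomial, Poisson and gamma regression with unbounded natural parameters. For every admissible logistic or Poisson true model, we construct irrelevant features that make EBIC overfit below the threshold. Thus the classical threshold survives arbitrary collinearity when $\alpha=0$ and fails when $\alpha>0$.

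*Key words and phrases:* Collinearity, consistency, extended Bayes information criterion, generalized linear model, likelihood ratio, rare events.

## 1. Introduction

A genetic or medical study may record far more features than subjects. Many of the features are nearly collinear, and the outcome of interest is often rare. The investigator may be willing to assume something about the few causal features, but knows little about the rest. It is therefore useful to know how large a penalty guards against false selections whatever the irrelevant features look like.

The EBIC of Chen and Chen (2008) charges $\log n+2\gamma\log P$ per feature, where $n$ is the sample size and $P$ the number of features. Chen and Chen (2012) proved its consistency in generalized linear models (GLM) with canonical link for $\gamma>1-\log n/(2\log P)$. They assumed that $\log P=O(n^\kappa)$ with $\kappa<1/3$, that candidate models have at most $K$ features with $K$ fixed, and that all the corresponding information matrices are well conditioned. They suggested that consistency might survive collinearity, and left this open.

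Luo and Chen (2013) allowed non-canonical links and $O(n^b)$ causal features, with $b+\kappa<1/3$. Barber and Drton (2015) obtained the same threshold for logistic regression with random features and a bounded coefficient vector, when $n\gtrsim K^3\log P$. Fan and Tang (2013) studied more general penalties. For Bayesian selection, Lee, Chae and Martin (2025) and Li and Lu (2026) reached squared signals of order $\log P/n$. All of these works place regularity conditions on models containing irrelevant features.

Recently, Chardon, Pathak and Zhivotovskiy (2026) showed that, without such conditions, the log likelihood ratio of a $d$-dimensional logistic model has worst-case order $d\log(en/d)$ for $d\ge3$. When $P$ is a power of $n$, this is the order of the EBIC penalty itself. Their result therefore does not decide which $\gamma$ are consistent.

In this paper we show that the critical penalty per feature is
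$$2\log P+\alpha\log n,$$
where the exponent $\alpha$ depends only on the true distribution of the responses. We first bound the likelihood ratio under an arbitrary design (Theorem 1). We then prove consistency above the critical penalty, with no bound on model size (Theorem 2), and show that the penalty cannot be lowered (Theorem 3). A corollary treats unknown dispersion. Only canonical links are considered.

Section 2 gives the conditions and the likelihood ratio bound. Section 3 contains the results on EBIC, and Section 4 specializes them to a standard setting. The proofs are in the Appendix, where borrowed techniques are credited as they are used.

## 2. The Sparse GLM and Its Likelihood Ratios

Let $Y_1,\dots,Y_n$ be independent real responses with densities
$$f(y;\theta_i)=\exp\{\theta_iy-b(\theta_i)\},\qquad \theta_i=x_i^\top\beta, \tag{2.1}$$
with respect to a $\sigma$-finite measure not concentrated at one point. We put $b=\infty$ outside the natural parameter space $\Theta$. The $n\times P$ design matrix $X$ is not random.

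A model is a set $s$ of features, and $\nu(s)$ is its size. The true coefficient vector $\beta_0$ has support $s_0$, of size $\nu_0\ge1$. The true natural parameter, mean and variance of $Y_i$ are $\theta_{0i}$, $\mu_i$ and $\sigma_i^2$. The design and $\beta_0$ may change with $n$.

Define
$$q_i=1-\max_y\Pr(Y_i=y),\qquad 
\alpha=\inf\Big\{a>0:\ \sum_{i=1}^n q_i\,1(q_i<n^{-a})\to0\Big\}. \tag{2.2}$$
For a binary response, $q_i$ is the probability of the less likely outcome. For a continuous response, $q_i=1$. We call $\alpha\in[0,1]$ the *rarity exponent*.

For $u,v\in\mathbb R^n$, let
$$\langle u,v\rangle=\sum_i\sigma_i^2u_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad D(u)=\sum_i\min(\sigma_i^2u_i^2,\,q_i).$$
A model $s$ omits $j(s)=\nu(s_0\setminus s)$ causal features and adds $k(s)=\nu(s\setminus s_0)$ irrelevant ones. Its separation from the truth is
$$\Delta(s)=\inf_{u\in U_s}D(u),\qquad U_s=\{X(\beta-\beta_0):\ \beta\text{ is supported in }s\}.$$

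Let $A_0=\{s:s_0\subset s,\ \nu(s)\le K\}$ and $A_1=\{s:s_0\not\subset s,\ \nu(s)\le K\}$. Any $K\ge\nu_0$ is allowed, including $K=P$. Finally, let
$$H_0=\sum_i\sigma_i^2x_i(s_0)x_i(s_0)^\top,\qquad h=\max_i\frac{\sigma_i^2}{q_i}\,x_i(s_0)^\top H_0^{-1}x_i(s_0),$$
where $x_i(s_0)$ consists of the causal components of $x_i$. We use the following conditions.

**B1.** There is a constant $c_0\in(0,1]$ such that, with $\tau_i=c_0\sqrt{q_i}/\sigma_i$, the interval $[\theta_{0i}-\tau_i,\theta_{0i}+\tau_i]$ lies in the interior of $\Theta$, and $|b'''|\le b''/\tau_i$ on it, for every $i$.

**B2.** $\log n=O(\log P)$, $\log P=o(\sum_iq_i)$, $H_0$ is nonsingular, and
$$h\,\nu_0\,(1+\nu_0/\log P)\log^2n\to0.$$

**B3.** For each fixed $M$, $\Delta(s)/\{j(s)\log P\}\to\infty$ uniformly over $s\in A_1$ with $k(s)\le Mj(s)$.

**Remark.** B1 and B2 do not involve the values of the irrelevant features. B3 says that these features cannot imitate the causal ones. It is used only against underfitting, and is unaffected by duplicating irrelevant features.

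B1 holds at all parameter values in the following families.

- For the normal family, $b'''=0$.
- For the binomial and Poisson families, $|b'''|\le b''$. Also $\sigma_i^2\ge q_i/2$ for any integer-valued response, so $c_0=2^{-1/2}$ works.
- For the gamma family with shape $r$, $c_0=\min(1,\sqrt r/3)$ works.

In any family, if the $\theta_{0i}$ stay in a compact subset of the interior of $\Theta$, then B1 holds, the $q_i$ are bounded away from zero, and $\alpha=0$.

Write the log likelihood ratio against the truth as
$$\ell(u)=\sum_i\ell_i(u_i),\qquad \ell_i(t)=tY_i-b(\theta_{0i}+t)+b(\theta_{0i}),$$
and put $\Lambda(U)=\sup_{u\in U}\ell(u)$. The supremum need not be attained.

**Theorem 1.** *Assume B1. Let $n\ge3$ and $R\ge2$, and suppose $w=\sum_iq_i1(q_i<1/R)\le1$. There is an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-2/n-w$ such that, for every integer $d\ge1$, every subspace $V\subset\mathbb R^n$ of dimension at most $d$, and every $x\ge0$,*
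$$\Pr\{\mathcal E,\ \Lambda(V)\ge x\}\le\big\{C\sqrt R\;d\,(x/d+\log n)^2\log n\big\}^d\,e^{-x}.$$
*The constant $C$ depends only on $c_0$.*

**Remark.** (a) The exponent is exactly $-x$ at all levels $x$, which removes the restriction $\log P=o(n^{1/3})$. (b) The factor $d^d$ is offset by the factorial in the number of models of size $d$, which removes the bound $K$. (c) The factor $\sqrt R$ produces the term $\alpha\log n$ in the critical penalty.

## 3. The EBIC and Its Consistency Threshold

With $l_n$ the log likelihood, let
$$\mathrm{EBIC}(s)=-2\sup_{\beta\text{ supported in }s}l_n(\beta)+\nu(s)\log n+2\nu(s)\gamma\log P.$$
Here $\gamma\ge0$ is bounded and may depend on $n$. Define
$$\gamma_n^*=1-\frac{(1-\alpha)\log n}{2\log P}.$$

**Theorem 2.** *Assume B1, B2 and $\liminf(\gamma-\gamma_n^*)>0$. There is a constant $M$ such that, with probability tending to one, every model $s$ of any size with $\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)$ satisfies*
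$$k(s)\le Mj(s), \tag{3.1}$$
$$\Delta(s)\le Mj(s)\log P. \tag{3.2}$$
*Consequently, for arbitrary irrelevant features,*
$$\Pr\Big\{\min_{s\in A_0,\,s\ne s_0}\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)\Big\}\to0. \tag{3.3}$$
*If B3 also holds, then*
$$\Pr\Big\{\min_{s\in A_1}\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)\Big\}\to0. \tag{3.4}$$

The converse holds for each given sequence of true models. Only the irrelevant features are chosen unfavorably.

**Theorem 3.** *Assume B1, B2, $\nu_0\le P/2$ and $\limsup(\gamma-\gamma_n^*)<0$. Suppose that $\alpha=0$, or that the model is logistic or Poisson log-linear. Then there are a fixed integer $k$ and non-random irrelevant features such that*
$$\limsup_{n\to\infty}\Pr\Big\{\min_{s\supset s_0,\ k(s)=k}\mathrm{EBIC}(s)<\mathrm{EBIC}(s_0)\Big\}>0.$$
*When $\alpha=0$, one can take $k=1$ and the probability tends to one.*

Thus $\gamma_n^*$ is the exact threshold for protection against all irrelevant features. A particular design may allow a smaller $\gamma$. We make no claim about the boundary case $\gamma-\gamma_n^*\to0$.

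Chen and Chen (2012) also raised the case of an unknown dispersion parameter. Here we do bound the model size, since a saturated model has an unbounded likelihood.

**Corollary.** *Consider normal, gamma or inverse Gaussian regression with canonical link and a fixed unknown dispersion $\phi$. Let the likelihood in EBIC be maximized over $\phi$ as well. If the hypotheses of Theorem 2, including B3, hold at the true $\phi$ and $K\log P=o(n)$, then (3.3) and (3.4) hold.*

## 4. An Example

Suppose the features are bounded and $q_i\asymp\sigma_i^2\asymp n^{-\alpha}$ uniformly in $i$, with $0\le\alpha<1$. This $\alpha$ agrees with (2.2). An instance is logistic or Poisson regression with intercept $-\alpha\log n$ and an otherwise bounded true predictor; see Wang (2020) for such rare-event asymptotics.

Put $n_e=n^{1-\alpha}$, and let $\beta_{\min}$ be the smallest absolute value of a nonzero coefficient. Suppose that, for each $M$, the information matrices at $\beta_0$ of the models $s\cup s_0$, with $s\in A_1$ and $k(s)\le M\nu_0$, have eigenvalues at least a constant multiple of $n_e$.

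Then $h=O(\nu_0/n_e)$. For $\beta$ supported in such an $s$, the vector $\beta-\beta_0$ has $O(\nu_0)$ nonzero entries and length at least $j(s)^{1/2}\beta_{\min}$. Shrinking it to length at most $c\nu_0^{-1/2}$, with $c$ small, cannot increase $D$ and makes the truncation in $D$ inactive. Hence
$$\Delta(s)\gtrsim n_e\min\{j(s)\beta_{\min}^2,\ 1/\nu_0\}.$$
So B2 and B3 hold if $\log n=O(\log P)$ and
$$\nu_0^2(\log P+\log^2n)=o(n_e),\qquad \nu_0^3\log^2n=o(n_e\log P),\qquad \frac{n_e\beta_{\min}^2}{\log P}\to\infty .$$

For $\alpha=0$ and fixed $\nu_0$, these read $\log P=o(n)$ and $n\beta_{\min}^2/\log P\to\infty$. They replace the conditions $\kappa<1/3$ and $\beta_{\min}>n^{-1/4}$ of Chen and Chen (2012). For growing $\nu_0$, the sparsity range agrees, up to powers of $\log n$, with that of Li and Lu (2026) for Bayesian logistic and Poisson regression.

In this example the threshold is
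$$\gamma_n^*=1-\frac{\log n_e}{2\log P},$$
so the expected number of events takes the place of the sample size. If $P=n$ and events have probability of order $n^{-1/2}$, the classical formula gives $1/2$, whereas the threshold is $3/4$. Letting $\alpha$ approach one shows that no fixed $\gamma<1$ protects against all designs and event rates, even for $P=n$. Under B1 and B2, every fixed $\gamma>1$ does.

## A. Appendix

In A.1 and A.2, $n\ge3$ and $C$ denotes constants depending at most on $c_0$. Later, $C$ may depend on other fixed quantities, but never on $n$ or $s$. A subscript $I$ on $\ell$, $\Lambda$, a norm or an inner product restricts the sum to $i\in I$.

For $s\supset s_0$, the set $U_s$ is the span of the columns in $s$. Put $V_0=U_{s_0}$. By the definition of $h$,
$$\sigma_i^2v_i^2\le hq_i\|v\|^2\qquad(v\in V_0). \tag{A.1}$$

Write $\ell_i(t)=t\xi_i-\psi_i(t)$, where $\xi_i=Y_i-\mu_i$ and $\psi_i(t)=\log Ee^{t\xi_i}$. By B1, for $|t|\le\tau_i$,
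$$\sigma_i^2/e\le\psi_i''(t)\le e\sigma_i^2,\qquad |\psi_i''(t)-\sigma_i^2|\le e\sigma_i^2|t|/\tau_i. \tag{A.2}$$
Let $v,z$ be reals with $|v|\le\delta\tau_i$ and $|v|+|z|\le\tau_i$. Writing the second difference as a double integral of $\psi_i''$ gives
$$|\psi_i(v+z)-\psi_i(v)-\psi_i(z)-\sigma_i^2vz|\le e\delta\sigma_i^2(|vz|+z^2). \tag{A.3}$$

By convexity, $\psi_i(t)/2-\psi_i(t/2)$ increases as $t$ moves away from zero. By (A.2), it is at least $\sigma_i^2\min(t^2,\tau_i^2)/(8e)$. Its sum over $i$ at $t=u_i$ equals $\ell(u/2)-\ell(u)/2$. Thus, for $u$ in a subspace $V$,
$$D(u)\le C_0\{\Lambda(V)-\ell(u)/2\},\qquad C_0=8e/c_0^2. \tag{A.4}$$

### A.1. Four lemmas and their proofs

Given a family of halfspaces, the *pattern* of a point is the set of members containing it. The first lemma is the bound of Clarkson and Shor (1989). We include a proof, using the argument of Seidel (1995), to display the dependence on $d$.

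**Lemma 1.** *Let $N\ge m\ge d\ge1$ be integers. A family of at most $N$ halfspaces in $\mathbb R^d$ has at most $(C\sqrt{Nm}/d)^d$ patterns of size at most $m$.*

**Proof.** Choose one point for each such pattern. By adding halfspaces that miss these points and perturbing, we may assume that there are exactly $N$ open halfspaces in general position and that no chosen point is on a boundary. The points lie in distinct cells of the arrangement. Each of these cells has a vertex lying in at most $m$ halfspaces, and each vertex belongs to $2^d$ cells.

Retain each halfspace independently with probability $p=d/(2m)$. Let $\Pi$ be the complement of the union of those retained. A vertex lying in at most $m$ halfspaces is a vertex of $\Pi$ with probability at least $p^d(1-p)^m\ge p^de^{-d}$.

Put $f=\lfloor d/2\rfloor$ and fix a generic linear height function. At a vertex of $\Pi$, some $d-f$ of the $d$ edges all go up or all go down. The vertex is then the unique lowest or highest point of a face cut out by $f$ retained hyperplanes. So the expected number of vertices of $\Pi$ is at most $2p^f\binom Nf\le2p^fe^d(N/d)^f$.

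The number of patterns is therefore at most $C^d(m/d)^{d-f}(N/d)^f$. The claim follows because $N\ge m$ and $f\le d/2$. ∎

Let $y_i^*$ be a most probable value of $Y_i$, chosen arbitrarily if there is no atom. Put
$$J_i=\{y:\ \Pr(Y_i\ge y)\ge n^{-2},\ \Pr(Y_i\le y)\ge n^{-2}\}.$$
The event $\mathcal E_0=\{Y_i\in J_i\text{ for all }i\}$ has probability at least $1-2/n$.

The next lemma bounds a truncated Shtarkov sum. Chardon, Pathak and Zhivotovskiy (2026) bound the full logistic sum through hyperplane arrangements. We reach an arrangement through the Poisson functional representation of Li and El Gamal (2018). For the connection between such sums and couplings, see also Makur and Singh (2025).

**Lemma 2.** *Let $N\ge m\ge d\ge1$ be integers, $\dim V\le d$ and $|I|\le N$. Let $G$ be the event that $Y_i\in J_i$ for all $i\in I$, and that $Y_i\ne y_i^*$ for at most $m$ indices $i\in I$. Then*
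$$E\big[1_G\,e^{\Lambda_I(V)}\big]\le\big(C\sqrt{Nm}\,\log n/d\big)^d.$$

**Proof.** By concavity of $\ell_I$ and monotone convergence, we may replace $V$ by a finite subset $U$ on which $\ell_I$ is finite.

Independently for each $i\in I$, let $Z_1,Z_2,\dots$ be independent copies of $Y_i$, and let $T_1<T_2<\cdots$ be the points of an independent unit Poisson process. Let $Y_i(t)$ be the $Z_r$ that minimizes $T_re^{-tZ_r}$. By the Poisson mapping theorem, $Y_i(t)$ has density $f(\cdot\,;\theta_{0i}+t)$.

The map $t\mapsto Y_i(t)$ is nondecreasing. Its value is a strict upper record of $(Z_r)$ when $t\ge0$ and a strict lower record when $t\le0$, where $Z_1$ counts as both. Let $\mathcal Z_i$ be the set of record values in $J_i$, and let $N_i=|\mathcal Z_i|$.

Generate $Z_r$ from a uniform variable $W_r$ by the quantile transform. Except for the largest, each upper record in $J_i$ comes from an upper record of $(W_r)$ in $(0,1-n^{-2}]$. The number of the latter is Poisson with mean $2\log n$. Lower records are treated symmetrically. The Cauchy–Schwarz inequality gives $Ee^{N_i/2}\le e\,n^{2(e-1)}\le n^5$.

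Let $S_m$ be the largest sum of at most $m$ of the $N_i$, and define $S_N$ likewise. A union over index sets gives $Ee^{S_m/2}\le n^{6m}$. Since $d\le m\le N$,
$$E(S_m+d)^d\le(Cm\log n)^d,\qquad E(S_N+d)^d\le(CN\log n)^d. \tag{A.5}$$

Regard $G$ as a set of response vectors, and partition it into sets $G_u$ on which $u\in U$ maximizes $\ell_I$. With $Y(u)=(Y_i(u_i))_{i\in I}$, disjointness gives
$$E\big[1_G\max_{u\in U}e^{\ell_I(u)}\big]=\sum_{u\in U}\Pr\{Y(u)\in G_u\}\le E\,\big|\{Y(u):u\in U\}\cap G\big|.$$

To each $z\in\mathcal Z_i$ with $z>y_i^*$, attach the set $\{u\in U:Y_i(u_i)\ge z\}$. To each $z\in\mathcal Z_i$ with $z<y_i^*$, attach $\{u\in U:Y_i(u_i)\le z\}$. Identify $V$ with a subspace of $\mathbb R^d$. By monotonicity, these sets are the traces on $U$ of at most $S_N$ halfspaces.

If $Y(u)\in G$, the pattern of $u$ determines $Y(u)$ and has size at most $S_m$. Apply Lemma 1 with $S_N+d$ and $S_m+d$, then the Cauchy–Schwarz inequality and (A.5). ∎

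Take $I=\{1,\dots,n\}$ and $N=m=\max(n,d)$. Markov's inequality gives an absolute constant $C_1\ge1$ such that
$$\Pr\{\mathcal E_0,\ \Lambda(V)\ge x+C_1d\log n\}\le e^{-x}. \tag{A.6}$$

For $\rho\ge1$, define
$$I(V,\rho)=\{i:\ |u_i|>\tau_i/2\text{ for some }u\in V\text{ with }D(u)\le\rho\}.$$
The next lemma is a weighted and relative form of the heavy-coordinate theorem of Clarkson, Wang and Woodruff (2019).

**Lemma 3.** *Suppose that either (a) $\dim V\le k$, or (b) $V\supset V_0$, $\dim V\le\nu_0+k$ and $h\rho\log(4\nu_0)\le c_0^2/128$. Then*
$$\sum_{i\in I(V,\rho)}q_i\le128k\rho/c_0^2.$$

**Proof.** Put $\tilde u_i=\sigma_iu_i/\sqrt{q_i}$, so that $D(u)=\sum_iq_i\min(\tilde u_i^2,1)$. Form a random set $T$ by including each $i$ independently with probability $q_i/(4\rho)$. Let $\Gamma$ be the Euclidean projection of $\mathbb R^T$ onto $\{\tilde u_T:u\in V\}$.

Fix $i\in I(V,\rho)$ and a corresponding $u$, and condition on $i\in T$. By Markov's inequality, with probability at least $3/4$ we have $\sum_{r\in T\setminus\{i\}}\min(\tilde u_r^2,1)<1$. No term of this sum is then truncated, so
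$$\Gamma_{ii}\ge\tilde u_i^2/(1+\tilde u_i^2)\ge c_0^2/8.$$

In case (a), put $\Gamma^0=0$. In case (b), let $\Gamma^0$ be the projection defined in the same way from $V_0$. We use the matrix Chernoff inequality (Tropp (2012, Theorem 1.1)): if independent positive semidefinite $\nu_0\times\nu_0$ matrices have norm at most $h$, and their sum has mean $\mu$ times the identity, then its least eigenvalue is below $\mu/2$ with probability at most $\nu_0e^{-\mu/(8h)}$.

By (A.1), this applies with $\mu=1/(4\rho)$. With probability at least $3/4$, therefore,
$$\sum_{r\in T}\tilde v_r^2\ge\|v\|^2/(8\rho)\quad\text{for all }v\in V_0.$$
Conditioning on $i\in T$ can only increase this probability. On this event, $\Gamma^0_{ii}\le8h\rho\le c_0^2/16$.

In both cases $\Gamma-\Gamma^0$ is a projection of rank at most $k$. Taking its expected trace gives
$$k\ge\sum_{i\in I(V,\rho)}\frac{q_i}{4\rho}\cdot\frac12\cdot\frac{c_0^2}{16}.\qquad∎$$

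The last lemma separates the added features from the causal ones.

**Lemma 4.** *For $0<\epsilon\le1/2$ there is $c=c(\epsilon,c_0)>0$ with the following property. Let $k\ge1$, $V\supset V_0$, $\dim V\le\nu_0+k$ and $h\rho\{k+\log(4\nu_0)\}\le c$. Then $V=V_0\oplus Z$ for a non-random subspace $Z$ such that, if $u=v+z$ with $v\in V_0$, $z\in Z$ and $D(u)\le\rho$, then $\|v\|^2\le2\rho$ and*
$$\ell(u)\le\ell(v)+\frac{\ell((1-\epsilon)z)}{1-\epsilon}+\frac{Ckh\rho^2}{\epsilon}. \tag{A.7}$$
*Inequality (A.7) also holds for $u=v+z$ whenever $v,z\in V_0$, $\langle v,z\rangle=0$ and $\|u\|^2\le2\rho$.*

**Proof.** Let $I=I(V,\rho)$ and $\delta=\sqrt{2h\rho}/c_0$. For $c$ small enough, $\delta\le\epsilon/(4e^2)$, and Lemma 3(b) with (A.1) gives
$$\|v\|_I^2\le Ckh\rho\|v\|^2\le\|v\|^2/2\qquad(v\in V_0). \tag{A.8}$$
So $\langle\cdot,\cdot\rangle_{I^c}$ is positive definite on $V_0$. Let $Z$ consist of the elements of $V$ orthogonal to $V_0$ under this form. Then $V=V_0\oplus Z$.

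If $D(u)\le\rho$, then $|u_i|\le\tau_i/2$ off $I$, so $\|v\|_{I^c}^2\le\|u\|_{I^c}^2\le\rho$. Hence $\|v\|^2\le2\rho$, and $|v_i|\le\delta\tau_i$ for all $i$ by (A.1).

We may assume $\ell(u)>-\infty$. The terms involving $\xi_i$ cancel in (A.7), so it remains to bound below the sum of
$$r_i=\psi_i(u_i)-\psi_i(v_i)-\psi_i((1-\epsilon)z_i)/(1-\epsilon).$$

For $i\in I$, convexity gives
$$\psi_i((1-\epsilon)z_i)\le(1-\epsilon)\psi_i(u_i)+\epsilon\,\psi_i\big(-(1-\epsilon)v_i/\epsilon\big).$$
By (A.2), $r_i\ge-e\sigma_i^2v_i^2/\epsilon$. By (A.8), the sum over $I$ is at least $-Ckh\rho^2/\epsilon$.

For $i\notin I$, we have $|v_i|+|z_i|\le\tau_i$. For $0<a\le1$, the derivative of $\psi_i(az_i)/a$ is
$$a^{-2}\int_0^{az_i}t\psi_i''(t)\,dt\ge\sigma_i^2z_i^2/(2e).$$
Together with (A.3), this yields
$$r_i\ge\sigma_i^2\Big\{v_iz_i-e\delta(|v_iz_i|+z_i^2)+\frac{\epsilon z_i^2}{2e}\Big\}\ge\sigma_i^2v_iz_i-\frac{e^3\delta^2}{\epsilon}\sigma_i^2v_i^2. \tag{A.9}$$
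By orthogonality, the sum over $I^c$ is at least $-Ch\rho^2/\epsilon$. This proves (A.7).

In the last assertion, $|v_i|$ and $|z_i|$ are at most $\delta\tau_i$ for every $i$. Summing (A.9) over all $i$ proves it. ∎

### A.2. Proof of Theorem 1

Let $\mathcal E$ be the event that $\mathcal E_0$ holds and $Y_i=y_i^*$ whenever $q_i<1/R$. Its probability is at least $1-2/n-w$.

Put $x_1=x+C_1d\log n$ and $\rho=C_0x_1$. By (A.6), at a cost of $e^{-x}$ in probability we may assume $\Lambda(V)\le x_1$. By (A.4), every $u\in V$ with $\ell(u)\ge0$ then has $D(u)\le\rho$. Let $I=I(V,\rho)$. Lemma 3(a) gives $W=\sum_{i\in I}q_i\le Cd\rho$.

*Observations in $I$.* Let $I'=\{i\in I:q_i\ge1/R\}$, so $|I'|\le RW$. On $\mathcal E$, each $i\in I\setminus I'$ has $\ell_i(t)\le-\log(1-q_i)\le2q_i$ for all $t$. These observations contribute at most $2$ to $\ell(u)$.

Choose an integer $m$ with $\max(2W+x,d)\le m\le Cd\rho$. The probability that $Y_i\ne y_i^*$ for more than $m$ indices in $I'$ is at most $e^{(e-1)W-m}\le e^{-x}$. For the event $G$ associated with $I'$ and $m$, Lemma 2 with $N=\lceil Rm\rceil$ gives
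$$E\big[1_Ge^{\Lambda_{I'}(V)}\big]\le(C\sqrt R\,\rho\log n)^d. \tag{A.10}$$

*Observations outside $I$.* We average over a shrunken convex body, as in Blum and Kalai (1999) and, for GLM, Lee, Yun and Jun (2024). The set
$$\mathcal K=\{u_{I^c}:\ u\in V,\ \|u\|^2_{I^c}\le\rho,\ |u_i|\le\tau_i\text{ for }i\notin I\}$$
is compact, convex and symmetric. It contains $u_{I^c}$ for every $u\in V$ with $D(u)\le\rho$.

Let $\pi$ be uniform on $\mathcal K$ within its span, and let $\Xi=\int e^{\ell_{I^c}}d\pi$. Then $E\Xi=1$, and $\Xi$ is independent of $(Y_i)_{i\in I}$. Symmetry and (A.2) give $\int\ell_{I^c}\,d\pi\ge-2\rho$.

Put $\epsilon=d/\rho<1$. For $u\in\mathcal K$, the subset $(1-\epsilon)u+\epsilon\mathcal K$ of $\mathcal K$ has $\pi$-measure at least $\epsilon^d$. Concavity and Jensen's inequality give
$$\Xi\ge\epsilon^d\exp\{(1-\epsilon)\ell_{I^c}(u)-2d\}.$$

*Combining the two parts.* Since $\Lambda_{I'}(V)\ge0$ and $\epsilon\Lambda(V)\le d$,
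$$\Lambda(V)\le\Lambda_{I'}(V)+\log\Xi+d\log(\rho/d)+3d+2.$$
Markov's inequality, independence and (A.10) now yield
$$\Pr\{\mathcal E,\ \Lambda(V)\ge x\}\le2e^{-x}+(C\sqrt R\,\rho^2\log n/d)^de^{-x}.$$
As $\rho\le Cd(x/d+\log n)$, the theorem follows. ∎

### A.3. Proof of Theorem 2

Put
$$L=\log P,\qquad \lambda=\tfrac12\log n+\gamma L,\qquad \lambda_*=L+\tfrac\alpha2\log n.$$
Both $\lambda$ and $\lambda_*$ are $O(L)$, and $\lambda-\lambda_*=(\gamma-\gamma_n^*)L$. Write $j=j(s)$ and $k=k(s)$. The inequality $\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)$ is equivalent to
$$\Lambda(U_s)-\Lambda(V_0)\ge(k-j)\lambda. \tag{A.11}$$

Apply (A.6) with $x=2kL+\log n$ and sum over models. With probability tending to one,
$$\Lambda(U_s)\le C(\nu_0\log n+kL)\quad\text{for all }s\supset s_0. \tag{A.12}$$
If $\rho$ is a fixed multiple of $\nu_0\log n$, then B2 gives
$$h\rho\log(4\nu_0)\to0,\qquad h\rho^2=o(L). \tag{A.13}$$
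So Lemma 4 applies uniformly over $k=O(\rho/L)$, and its error term is $o(kL)$.

**Proof of (3.1).** Fix $\epsilon\in(0,1/2]$. Choose $a\in(\alpha,2]$ with $(a-\alpha)\log n\le\epsilon L$ for large $n$. Use Theorem 1 with $R=n^a$. By (2.2), $\Pr(\mathcal E)\to1$. Put $x_k=k(\lambda_*+\epsilon L)$. We consider strict supersets $s$ of $s_0$ in two ranges of $k$.

First let $kL>M_0\nu_0\log n$, where $M_0$ is a large constant. Take $d=\nu_0+k$ and note that $d^d\le2^d\nu_0^{\nu_0}k^k$. Theorem 1 gives
$$\Pr\{\mathcal E,\ \Lambda(U_s)\ge x_k\}\le(C\sqrt R\,\nu_0L^3)^{\nu_0}(C\sqrt R\,kL^3)^ke^{-x_k}.$$
By B2, $\nu_0\le n$ and eventually $L\le n$. So the first factor is at most $e^{C\nu_0\log n}$, which is at most $e^{\epsilon kL/4}$ if $M_0$ is large enough.

There are at most $(eP/k)^k$ such models for each $k$, and $P\sqrt R\le e^{\lambda_*+\epsilon L/2}$. The sum of the probabilities is therefore at most
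$$\sum_{k\ge1}\big(CL^3e^{-\epsilon L/4}\big)^k\to0. \tag{A.14}$$

Next let $kL\le M_0\nu_0\log n$. By (A.4) and (A.12), every $u\in U_s$ with $\ell(u)\ge0$ has $D(u)\le\rho$, where $\rho=C\nu_0\log n$. Lemma 4 supplies a non-random subspace $Z_s$ of dimension at most $k$ with
$$\Lambda(U_s)-\Lambda(V_0)\le\Lambda(Z_s)/(1-\epsilon)+o(kL).$$
Apply Theorem 1 with $d=k$ and sum as in (A.14). With probability tending to one, $\Lambda(Z_s)<x_k$ for all these $s$.

Since $\Lambda(V_0)\ge0$ and $\epsilon$ is arbitrary, the two ranges give the following. For every $\eta>0$, with probability tending to one,
$$\Lambda(U_s)-\Lambda(V_0)\le k(\lambda_*+\eta L)\quad\text{for all }s. \tag{A.15}$$
Models not containing $s_0$ are covered because $U_s\subset U_{s\cup s_0}$.

Choose $\eta$ with $\lambda\ge\lambda_*+2\eta L$ for large $n$. Then (A.11) and (A.15) imply $\eta kL\le j\lambda$. Hence $k\le M_1j$ for a fixed integer $M_1\ge1$.

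**Proof of (3.2).** Let $s$ satisfy (A.11), with $j\ge1$ and $k\le M_1j$. There is $u\in U_s$ with
$$\ell(u)\ge\Lambda(V_0)-CjL. \tag{A.16}$$
Applying (A.4) and (A.12) to $s\cup s_0$ gives $D(u)\le C(\nu_0\log n+jL)$. This proves (3.2) when $jL\ge\nu_0\log n$.

Otherwise, apply Lemma 4 to $U_{s\cup s_0}$ with $\epsilon=1/2$, $\rho=C\nu_0\log n$ and $M_1j$ in place of $k$. Write $u=v+z$, with $z$ in the resulting subspace $Z_s$. Let $W_s$ be the orthogonal complement in $V_0$ of the span of the columns in $s\cap s_0$. It has dimension $j$. Write $v=v_1+v_2$, with $v_1$ in that span and $v_2\in W_s$.

The two assertions of Lemma 4 give
$$\ell(u)\le\ell(v_1)+2\ell(v_2/2)+2\ell(z/2)+o(jL).$$
Since $\ell(v_1)\le\Lambda(V_0)$, (A.16) implies $\ell(v_2/2)+\ell(z/2)\ge-CjL$.

The spaces $W_s$ and $Z_s$ are non-random and have dimension at most $M_1j$. For each $j$ there are at most $(P+1)^{(M_1+1)j}$ models to consider. By (A.6) and a union bound, with probability tending to one, $\Lambda(W_s)$ and $\Lambda(Z_s)$ are at most $CjL$ for all of them.

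Hence each of $\ell(v_2/2)$ and $\ell(z/2)$ is at least $-CjL$. By (A.4), $D(v_2/2)+D(z/2)\le CjL$. Finally, $v_2+z=u-v_1\in U_s$, so
$$\Delta(s)\le D(v_2+z)\le8\{D(v_2/2)+D(z/2)\}\le CjL.$$

This proves (3.2). Statement (3.3) is the case $j=0$ of (3.1), and (3.4) follows from (3.1), (3.2) and B3. ∎

### A.4. Proof of Theorem 3

The added features gain likelihood in two ways at once. The choice of each feature gains $\log P$ on one block of observations. Small adjustments of their coefficients isolate rare events on another block. The second mechanism adapts the Vandermonde construction of Chardon, Pathak and Zhivotovskiy (2026).

Fix $\epsilon\in(0,1)$ with $\lambda\le\lambda_*-\epsilon L$ for large $n$.

*The blocks.* If $\alpha=0$, put $m=0$, $k=1$, $T=0$ and $I_0=\emptyset$. Otherwise choose $a\in(0,\alpha)$ and an integer $m\ge1$ such that, with $k=2m+1$ and $T=a\log n$,
$$\tfrac\alpha2\log n-mT/k\le\epsilon L/2\quad\text{for large }n.$$
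By (2.2), along a subsequence there are sets $I_0\subset\{i:q_i<n^{-a}\}$ with $\sum_{I_0}q_i\to w\in(0,1)$. We work along this subsequence. In both cases,
$$k\lambda\le k(1-\epsilon/2)L+mT. \tag{A.17}$$

Let $F$ be the event that $Y_i\ne y_i^*$ for exactly $m$ indices in $I_0$. If $\alpha=0$, it is certain. Otherwise $\Pr(F)\to e^{-w}w^m/m!>0$ by the Poisson limit theorem.

Put $Q=\sum_iq_i$, which tends to infinity. Divide the remaining observations into blocks $I_1,\dots,I_k$ with $Q_l=\sum_{I_l}q_i\sim Q/k$.

*The features.* Form $k$ groups of $\lfloor(P-\nu_0)/k\rfloor$ irrelevant features, and set any remaining ones to zero. A feature in group $l$ has entries
$$z_i=\omega_l\,e_i\sqrt{q_i}/\sigma_i\quad(i\in I_l),\qquad \omega_l=(2L/Q_l)^{1/2}\to0.$$
The $e_i$ are fair random signs, independent across entries and features and independent of the responses. The feature vanishes on the other blocks among $I_1,\dots,I_k$. At $i\in I_0$ it equals $\varphi_l(i)$, where
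$$\varphi_l(t)=Bt^{l-1}\quad(l<k),\qquad \varphi_k(t)=-Tt^{2m}-\sum_{l<k}\varphi_l(t).$$
The number $B$ is chosen below.

Take $\hat v\in V_0$, depending only on the responses, with $\ell(\hat v)\ge\Lambda(V_0)-1$. Let $\rho=C\nu_0\log n$. By (A.4), (A.6) and Lemma 4, with probability tending to one,
$$\|\hat v\|^2\le2\rho,\qquad |\hat v_i|\le\delta\tau_i\text{ for all }i,\qquad\text{where }\delta=\sqrt{2h\rho}/c_0\to0.$$

*The gain on $I_l$ for $l\ge1$.* Put $\zeta_i=\sqrt{q_i}\,\xi_i/\sigma_i$. Then $E\zeta_i^2=q_i$. Also $E\zeta_i^4\le Cq_i$, because (A.2) gives
$$c_0^4E\zeta_i^4/24\le E\cosh(\tau_i\xi_i)-1\le Cq_i.$$
With $A=\omega_l^{-1/2}\to\infty$, Chebyshev's and Markov's inequalities give
$$S^2:=\sum_{I_l}\zeta_i^21(|\zeta_i|\le A)=Q_l\{1+o_p(1)\}.$$

We use Kolmogorov's lower bound (Ledoux and Talagrand (1991, Lemma 8.1)). For each $\eta>0$, a sum of independent centered variables bounded by $A$, with total variance $S^2$, exceeds $t$ with probability at least $\exp\{-(1+\eta)t^2/(2S^2)\}$, provided $t/S$ is large enough and $tA/S^2$ is small enough in terms of $\eta$.

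Condition on the responses, and take $\eta=\epsilon/8$ and $t=(1-\eta)S\sqrt{2L}$. Then $t/S\to\infty$ and $tA/S^2=O_p(\omega_l^{1/2})$. The terms with $|\zeta_i|>A$ have an independent symmetric sum. So each feature in group $l$ has $\sum_{I_l}e_i\zeta_i\ge t$ with conditional probability at least $P^{\eta-1}/2$. With probability tending to one, some feature in the group therefore satisfies
$$\sum_{I_l}z_i\xi_i\ge\{2-2\eta-o(1)\}L.$$

By Hoeffding's inequality, with probability tending to one every feature in the group has
$$|\langle z,\hat v\rangle_{I_l}|\le2\omega_l\|\hat v\|\sqrt L=O(L\sqrt{\rho/Q}).$$
This is $o(L)$. Indeed, $\nu_0=\sum_i\sigma_i^2x_i(s_0)^\top H_0^{-1}x_i(s_0)\le hQ$, so $\rho/Q\le h\rho\to0$.

Moreover, $\|z\|^2_{I_l}=2L$ and $\max_{I_l}|z_i|/\tau_i\to0$. For $|t_l-1|\le1/n$, (A.2) gives $\sum_{I_l}\psi_i(t_lz_i)=\{1+o(1)\}L$. The summed error in (A.3) is $O(\delta\sqrt{\rho L}+\delta L)=o(L)$, by (A.13). Thus, for the chosen feature,
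$$\ell_{I_l}(\hat v+t_lz)-\ell_{I_l}(\hat v)\ge\{1-\epsilon/4-o(1)\}L, \tag{A.18}$$
uniformly over $|t_l-1|\le1/n$.

*The gain on $I_0$.* Suppose $\alpha>0$. For large $n$ we may assume $y_i^*=0$ on $I_0$. In the Poisson case this holds because a positive count has probability at most $1/e$. In the logistic case, replace $(Y_i,x_i)$ by $(1-Y_i,-x_i)$ where necessary before making the construction; the likelihood is unchanged. In both cases $0\le b(\theta)\le e^\theta$. On $I_0$ we also have $e^{\theta_{0i}}\le2q_i\le2e^{-T}$ and $|\hat v_i|\le1$.

On $F$, let $i_1,\dots,i_m$ be the indices in $I_0$ with $Y_i\ge1$, and put
$$g(t)=T\Big\{1-\prod_{r=1}^m(t-i_r)^2\Big\}=-Tt^{2m}+\sum_{l<k}g_lt^{l-1}.$$
Then $g=\sum_lt_l\varphi_l$, with $t_k=1$ and $t_l=1+g_l/B$ for $l<k$. There are finitely many possible $g$ for each $n$. We can thus fix a non-random $B$ for which $|t_l-1|\le1/n$ in every case.

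If $i\in I_0$ and $Y_i=0$, then $g(i)\le0$, so $\ell_i(\hat v_i+g(i))\ge\ell_i(\hat v_i)$. If $Y_i\ge1$, then $g(i)=T$ and
$$\ell_i(\hat v_i+T)-\ell_i(\hat v_i)\ge T-e^{\theta_{0i}+1+T}\ge T-2e.$$

*Conclusion.* Let $s$ consist of $s_0$ and the $k$ chosen features, and give these features the coefficients $t_l$. When $\alpha=0$, take $t_1=1$. On $F$, outside an event of vanishing probability, (A.17) and (A.18) give
$$\Lambda(U_s)-\Lambda(V_0)\ge k\{1-\epsilon/4-o(1)\}L+mT-2em-1>k\lambda.$$
So $\mathrm{EBIC}(s)<\mathrm{EBIC}(s_0)$ with probability at least $\Pr(F)-o(1)$ over responses and signs. For each $n$, some fixed choice of signs achieves at least this probability. ∎

### A.5. Proof of the Corollary

At the true $\phi$, the model has the form (2.1) with responses $Y_i/\phi$. The minimal deviance of model $s$ is
$$\mathrm{Dev}(s)=\mathrm{Dev}_0-2\phi\Lambda(U_s),$$
where $\mathrm{Dev}_0$ is the deviance at $\beta_0$. After maximization over the dispersion, $-2l_n$ equals $n\,g(\mathrm{Dev}(s)/n)$ plus a term free of $s$, for an increasing, continuously differentiable $g$.

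In the normal and inverse Gaussian cases, $g=\log$. Here $\mathrm{Dev}_0$ is a sum of $n$ independent $\phi\chi_1^2$ variables; see Shuster (1968) for the inverse Gaussian case.

In the gamma case,
$$g(t)=\inf_{r>0}\{rt-2(r\log r-r-\log\Gamma(r))\},$$
and $g'(t)$ is the root $r$ of $t=2\{\log r-\Gamma'(r)/\Gamma(r)\}$. The terms of $\mathrm{Dev}_0$ are independent and identically distributed. Their mean is the right side of this equation at $r=1/\phi$.

In each case, $\mathrm{Dev}_0/n$ converges in probability to a point $t_0$ with $g'(t_0)=1/\phi$. By (A.6), $\Lambda(V_0)=O_p(\nu_0\log n)=o_p(n)$, so $\mathrm{Dev}(s_0)/n$ has the same limit.

For $\nu(s)\le K$ we have $|k-j|\lambda\le K\lambda=o(n)$. Inverting $g$ near $t_0$ shows that $\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)$ is equivalent to (A.11) with $\lambda$ replaced by $\lambda\{1+o_p(1)\}$, uniformly in $s$. The proof in A.3 uses only $\lambda_*+2\eta L\le\lambda\le CL$, so it applies with a smaller $\eta$. ∎
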